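# High Dimensional Principal Component Scores for Discrete Data: A Sharp Log-Log Sample Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal data with strong components, a fixed number of observations suffices to recover the relative positions of the points in a principal component scores plot as the dimension grows. For binary and genotype data under the logistic model, no method can do this. We determine exactly when the obstruction disappears. With $n$ observations, the set of indistinguishable plots shrinks doubly exponentially in $n$, and we find the exponent. With $d$ variables and $m$ components, the critical sample size is of order $\log\log d$. At this order we find the optimal mean squared error, including its constant. It is the error of an oracle that knows all the loadings, but sees only those variables whose entropy per observation exceeds $(m\log\log d)/n$. In particular, the full oracle accuracy is attained even when $n/\log\log d$ diverges arbitrarily slowly.

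**Keywords:** Entropy; High Dimension; Incidental Parameter; Logistic Principal Component Analysis; Low Sample Size.

## 1. Introduction

Many well known scores plots are made from discrete data. A striking example is the study of Novembre et al. (2008), in which each European individual is described by about 200,000 genotypes, taking the values 0, 1 and 2. After a rotation, the plot of the first two scores resembles a map of Europe. Its scientific content lies in the relative positions of the points. A standard model for such data places the low dimensional structure on the logistic scale (Collins et al., 2001; Hao et al., 2016). Since variables are plentiful, it is natural to ask how many individuals are needed to determine their relative positions accurately.

For normal data with strong spikes, Shen et al. (2012) explained why a fixed number is enough. As the dimension $d$ grows with the sample size $n$ fixed, the sample scores are inconsistent, but the distortion is common to all points. Hellton & Thoresen (2017) and Jung (2022) described this distortion for spikes of order $d$, and Lee et al. (2010) studied proportional growth. On the logistic scale, the loadings create an incidental parameter problem (Neyman & Scott, 1948). The parametric-rate limit theory for joint likelihood estimators lets $n$ grow as a power of $d$ (Chen et al., 2021; Wang, 2022). Bias corrections of any fixed order aim at a bias that is a power of $1/n$, so they need polynomial growth as well; see Dhaene & Weidner (2023). In related panel models, identification can fail at fixed length (Chamberlain, 2010), and exponential bounds on identified sets are known (Chernozhukov et al., 2013).

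This paper shows that the sample size actually required is of order $\log\log d$. The reason is a comparison of two counts. A variable with entropy $H$ per observation produces about $e^{nH}$ typical patterns across the sample. At accuracy $d^{-1/2}$, a change in the unknown distribution of the loadings can imitate any polynomial of degree about $\log d$ in an $m$-dimensional statistic, and such a polynomial has about $(\log d)^m$ coefficients. The variable turns out to be asymptotically useless when the second count dominates. When the first dominates, it is as useful as if its loading were known.

Two earlier ideas enter the proofs. Removing polynomials in a sufficient statistic from a score is the projected score method of Waterman & Lindsay (1996), and is related to functional differencing (Bonhomme, 2012). Second moment estimates for random subset sums are familiar from Impagliazzo & Naor (1996) and Borgs et al. (2001). The main new step is to show that the projection loses no information up to a degree that is exponential in $n$, with the exponent given by the entropy.

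## 2. Notation and Assumptions

Fix integers $m,K\ge1$ and a radius $B>0$. The population scores $S_1,\dots,S_n$ are independent $N(0,I_m)$ vectors, forming the rows of a matrix $S$. Write $\bar S=(1,S)$, with rows $\bar S_i$. Independently of $S$, the intercepts and loadings $\beta_k=(\alpha_k,a_k)$, $k=1,\dots,d$, are a random sample from an unknown law $G$ on the ball $\mathcal B=\{\beta\in\mathbb R^{m+1}:|\beta|\le B\}$. We assume that $G$ has a density on $\mathcal B$ that is bounded above and away from zero. Given the scores and loadings, the data are independent, with

$$
X_{ik}\sim \mathrm{Binomial}\{K,\pi(\alpha_k+S_i^Ta_k)\},\qquad \pi(\theta)=e^\theta/(1+e^\theta). \tag{1}
$$

Binary data have $K=1$ and genotypes have $K=2$.

Two plots show the same relative positions when they differ by an affine map. The target is therefore the column space $V$ of $\bar S$, with orthogonal projection $\Pi$. Primes denote the corresponding objects for another matrix $S'$, and $\|\cdot\|$ is the Frobenius norm. The loss is

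$$
L(S',S)=\tfrac12\|\Pi'-\Pi\|^2 .
$$

It equals the mean squared distance between the standardized points $S_i$ and the best affine image of the points $S_i'$.

Given $S$, each variable yields a pattern $x\in\mathcal X=\{0,\dots,K\}^n$. Put

$$
T(x)=\bar S^Tx,\qquad \kappa(x)=\prod_i\binom K{x_i},\qquad \Lambda(\beta)=K\sum_i\log(1+e^{\bar S_i^T\beta}).
$$

The law of the pattern given $\beta$ is $P_\beta(x)=\kappa(x)\exp\{\beta^TT(x)-\Lambda(\beta)\}$, and its marginal law is

$$
p(x)=p_{S,G}(x)=\kappa(x)F\{T(x)\},\qquad F(t)=\int e^{\beta^Tt-\Lambda(\beta)}\,G(d\beta). \tag{2}
$$

The posterior mean of $\beta$ is $b(x)=\nabla\log F\{T(x)\}$. Its last $m$ coordinates are denoted by $\bar a(x)$.

Call $S'$ *regular* if the eigenvalues of $\bar S'^T\bar S'/n$ lie in $[1/2,2]$ and $\max_i|S_i'|\le(\log n)^{2/3}$. Let $\mathcal M$ consist of the pairs $(S',G')$ in which $S'$ is regular and $G'$ is any law on $\mathcal B$ with $\int aa^TdG'\ge I_m/\log n$. The true pair belongs to $\mathcal M$ with probability tending to one as $n\to\infty$.

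Let $H(\beta)$ be the Shannon entropy of $\mathrm{Binomial}\{K,\pi(\alpha+S_1^Ta)\}$, averaged over $S_1$, and let $H^*=\max_{\mathcal B}H$. Thus $H^*=\log2$ for binary data and $H^*=\frac32\log 2$ for genotypes. Define

$$
\mathcal I_h(s)=\int_{H(\beta)>h}K\pi'(\alpha+s^Ta)\,aa^T\,G(d\beta),\qquad R(h)=E\,\mathrm{tr}\{\mathcal I_h(S_1)^{-1}\}. \tag{3}
$$

The matrix $\mathcal I_h(s)$ is the Fisher information per variable about a score $s$, when the loadings are known and variables of entropy at most $h$ are discarded. For $h<H^*$ it is at least a constant times $e^{-B|s|}I_m$, so $R(h)$ is finite. For $h\ge H^*$ we set $R(h)=\infty$.

## 3. Asymptotic Properties of the Scores

Section 3.1 describes what can be learned from unlimited variables at a given sample size. Section 3.2 gives the optimal error when the sample size grows slowly with the dimension.

### 3.1. High Dimension, Low Sample Size Analysis

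When $n$ is fixed and $d\to\infty$, the data reveal $p_{S,G}$ and nothing more. The first theorem measures how well this law determines the plot.

**Theorem 1.** *(a) Let $n\ge m+2$ be fixed. For almost every $S$, each $S'$ sufficiently close to $S$ admits a law $G'$ on $\mathcal B$ with $p_{S',G'}=p_{S,G}$.*

*Next fix $\delta\in(0,1)$. There is a constant $C$ such that the following hold with probability tending to one as $n\to\infty$.*

*(b) Such a law $G'$ exists, with $dG'/dG\to1$ uniformly, for every $S'$ satisfying*

$$
\|S'-S\|\le\exp\{-(K+1)^{(1+\delta)n/m}\}.
$$

*(c) Every $(S',G')\in\mathcal M$ satisfies*

$$
L(S',S)^{1/2}\le e^{Cn}\max_x|p_{S',G'}(x)-p_{S,G}(x)|+\exp\{-(K+1)^{(1-\delta)n/m}\}.
$$

*Remark 1.* By (a), the relative positions are not identified at any fixed sample size. The ambiguity is nevertheless very small. By (b) and (c), the radius $r_n$ of the set of plots in $\mathcal M$ that are indistinguishable from the truth satisfies

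$$
n^{-1}\log\log(1/r_n)\to m^{-1}\log(K+1)\quad\text{in probability.}
$$

*Remark 2.* Define the minimum distance estimator by minimizing $\max_x|p_{S',G'}(x)-\hat p(x)|$ over $\mathcal M$, where $\hat p$ is the empirical law of the patterns. Suppose that $(m\log\log d)/n\to h\in(0,\infty)$. If $h<\log(K+1)$, then (c) bounds its error $L^{1/2}$ by $d^{-1/2}(\log d)^C$. If $h>\log(K+1)$, the bound is $\exp\{-(\log d)^{\log(K+1)/h+o(1)}\}$, which is slower than every power of $d$. By (b), plots this far apart can generate exactly the same data.

### 3.2. Growing Sample Size Analysis

We now let $n,d\to\infty$ with

$$
n\le(\log d)^{1/2},\qquad \frac{m\log\log d}{n}\to h\in[0,\infty). \tag{4}
$$

The estimator refines the minimum distance fit by repeated regression. Split the variables into batches of sizes $d_j=\lfloor d(\log n)^{j-n}\rfloor$, for $0\le j<n$, and a last batch containing the remaining $d_n\sim d$ variables. Let $\hat p_j$ be the empirical law in batch $j$.

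From batch 0, compute the minimum distance estimator $(S^{(0)},G^{(0)})$. Denote its pattern law by $\tilde p$, its posterior mean loading by $\tilde a(x)$, and its column space by $V^{(0)}$. Put $D=\lceil n^3\log d\rceil$. For $j=1,\dots,n$, minimize

$$
\sum_x\tilde p(x)\Big\{\log\frac{\hat p_j(x)}{\kappa(x)}-x^T\Delta\,\tilde a(x)-q\big(\bar S^{(j-1)T}x\big)\Big\}^2 \tag{5}
$$

over polynomials $q$ of degree at most $D$, and over $n\times m$ matrices $\Delta$ with columns orthogonal to $V^{(0)}$. Set $S^{(j)}=S^{(j-1)}+\Delta$, and finally $\hat S=S^{(n)}$. If a step is undefined, choose $\hat S$ arbitrarily. The procedure uses neither $G$ nor $h$.

Call a nonrandom sequence of loading laws $G_d$ on $\mathcal B$ *local* if $dG_d/dG\to1$ uniformly.

**Theorem 2.** *Assume (1) and (4).*

*(a) If $h<H^*$, then under every local sequence, including $G_d=G$,*

$$
d\,L(\hat S,S)\le R(h)+o_p(1).
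$$

*(b) For every estimator $\check S$ and every $r<R(h)$, there is a local sequence under which*

$$
\mathrm{pr}\{d\,L(\check S,S)\le r\}\to0 .
$$

*Remark 3.* The local minimax error is thus $R(h)/d$, and the threshold for root-$d$ recovery is $n\sim(m/H^*)\log\log d$. For binary data it coincides with the threshold in Remark 2. As $n$ passes $m\log_2\log d$, the best error therefore falls from $d^{-o(1)}$ directly to order $d^{-1/2}$. For genotypes there is an intermediate range, $\frac32\log2\le h<\log3$, in which the root-$d$ rate is missed by at most a power of $\log d$.

*Remark 4.* If $n/\log\log d\to\infty$, the constant is $R(0)$. This is the constant for logistic regression of each observation on the true loadings.

*Remark 5.* The upper bound on $n$ in (4) ensures that every pattern is observed many times. At the critical sample size, the number of patterns is a power of $\log d$. The results concern statistical accuracy, and we make no claim that $\hat S$ is practical for large samples.

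## Appendix

We first collect some standard facts and prove four lemmas. The proofs of the theorems follow.

The positive constants $c,C$ do not depend on $n$ or $d$, and $\omega$ denotes a deterministic factor of size $n^{o(1)}$. All three may change from line to line. Except in Theorem 1(a), $n$ is large. With probability tending to one, $\bar S^T\bar S/n=I+o(1)$ and every matrix within distance 1 of $S$ is regular.

We use the following facts in a fixed dimension $k$. For the first three, see Timan (1963).

* (Jackson) A $\lambda$-Lipschitz function on $[-R,R]^k$ is uniformly within $C\lambda R/D$ of a polynomial of degree $D$.
* (Bernstein) A function that is analytic and bounded by $M$ within complex distance $r\le R$ of this cube is uniformly within $CM(R/r)^ke^{-cDr/R}$ of a polynomial of degree $D$.
* On a fixed ball, a polynomial of degree $D$ has supremum norm at most $CD^C$ times its $L^2$ norm. The absolute sum of its coefficients is at most $e^{CD}$ times its supremum norm.
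* (Wongkew, 1993) In a ball of radius $R\ge D\rho$, the points within distance $\rho$ of the zero set of a nonzero polynomial of degree $D$ have volume at most $CD\rho R^{k-1}$.

Let $\mu_\beta$ and $\Sigma_\beta$ be the mean and the diagonal covariance matrix of $P_\beta$. For regular $S$ and $\beta\in2\mathcal B$,

$$
|T(x)|\le Cn,\qquad P_\beta(x)\ge e^{-Cn},\qquad \omega^{-1}I\le\Sigma_\beta\le CI .
$$

Fix a cube $\mathcal Q=[-Cn,Cn]^{m+1}$ containing all these $T(x)$. For any loading law on $2\mathcal B$, the function $\log F$ is convex, and its gradient and Hessian are bounded by $C$. Also $\mathrm{Re}\,F(t+iy)\ge F(t)\cos(2B|y|)$ for small $y$. Bernstein's theorem therefore gives

$$
\inf_{\deg q\le D}\ \sup_{\mathcal Q}|\log F-q|\le n^Ce^{-cD/n}. \tag{A1}
$$

Let $\mathcal P_D(S')$ be the space of functions $x\mapsto q\{T'(x)\}$ with $\deg q\le D$. It depends only on $V'$. If $D\ge n^3$, $\|S'-S\|\le n^{-3}$ and $\ell$ is $\lambda$-Lipschitz, Jackson's theorem gives

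$$
\inf_{g\in\mathcal P_D(S')}\max_x|\ell\{T(x)\}-g(x)|\le C\lambda n^{-2}. \tag{A2}
$$

Under any product law on $\mathcal X$ with mean $\mu$, Hoeffding's inequality gives $\|\nu^T(x-\mu)\|_{L^4}\le C|\nu|$. We use this without comment.

**Lemma 1.** *Let $S$ be regular, and let $\hat\beta(t)$ maximize $\beta^Tt-\Lambda(\beta)$ over $2\mathcal B$.*

*(i) The map $\hat\beta$ is $(\omega/n)$-Lipschitz. Under any product law with mean $\mu$, $\|\hat\beta(T)-\hat\beta(\bar S^T\mu)\|_{L^4}\le\omega n^{-1/2}$.*

*(ii) For any loading law on $2\mathcal B$, the vectors $\beta$, $\hat\beta(T)$ and $b(x)$ are within $\omega n^{-1/2}$ of each other in $L^4$ of the joint law of $(\beta,x)$.*

*(iii) For the true $G$, $|b(x)-\hat\beta(T)|\le\omega n^{-1/2}$ whenever $\hat\beta(T)\in\mathcal B$.*

*Proof.* The Hessian of $\Lambda$ is at least $(n/\omega)I$ on $2\mathcal B$, which gives (i). Part (ii) follows because $\hat\beta(\bar S^T\mu_\beta)=\beta$ and $b-\hat\beta(T)=E\{\beta-\hat\beta(T)\mid x\}$. For (iii), the log-likelihood minus its maximum is at most $-(n/\omega)|\beta-\hat\beta|^2$. It is at least $-C$ within distance $1/n$ of $\hat\beta$, and this ball has $G$-measure at least $n^{-C}$. Hence the posterior mass beyond distance $\omega n^{-1/2}$ is at most $1/n$. ∎

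The next two lemmas apply to two families: $P_\beta$, and the flat family $P^\flat_\beta(x)\propto e^{\beta^TT(x)}$. Let $Q_\beta$ denote either, and let $\mu_\beta$, $\Sigma_\beta$ and $H(\beta)$ refer to that family. The bounds on $\Sigma_\beta$ hold for both. Put

$$
|\nu|_\beta^2=\min_{z\in V}(\nu-z)^T\Sigma_\beta(\nu-z)\ \ge\ \omega^{-1}\mathrm{dist}(\nu,V)^2 .
$$

**Lemma 2.** *Fix $h,\delta>0$. Let $\sigma=e^{-nh/m}$ and $U=T(x)+(0,\sigma\zeta)$, where $\zeta$ is independent and uniform on the unit ball of $\mathbb R^m$. With probability tending to one over $S$, the following holds for all $\beta\in\mathcal B$ with $H(\beta)\ge h+\delta$, outside a set of $G$-measure at most $n^{-1/2}$. For every $\nu\in\mathbb R^n$,*

$$
\|\nu^Tx-g\|_{L^2(Q_\beta)}\ge|\nu|_\beta-n^{-c}|\nu| \tag{A3}
$$

*whenever $g$ is a function of $U$, or $g\in\mathcal P_D(S')$ for some $D\ge1$ and $S'$ with*

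$$
D(\sigma+\|S'-S\|)\le n^{-m-4}. \tag{A4}
$$

*Proof.* By Fubini's theorem and Markov's inequality, it suffices to prove the assertion for each such $\beta$ with probability at least $1-C/n$.

Give $\mathbb Z\times\mathbb R^m$ the product of counting and Lebesgue measure. For a function $f$ on $\mathcal X$, let $\lambda_f$ put mass $f(x)Q_\beta(x)$ at $T(x)$. Let $k_\sigma$ be the density of $\sigma\zeta$. Then $\lambda_1*k_\sigma$ is the density of $U$, and $\|\lambda_f*k_\sigma\|_1=E|E(f\mid U)|$.

Write frequencies as $\xi=(\xi_0,\xi_1)\in[-\pi,\pi]\times\mathbb R^m$. Take a smooth $\chi:\mathbb R^m\to[0,1]$ that equals 1 on the unit ball and vanishes outside twice that ball. Split $\lambda_f*k_\sigma$ into a low and a high part by the Fourier multipliers $\chi(\xi_1/n^5)$ and $1-\chi(\xi_1/n^5)$. Both operations have norm at most $C$ on $L^1$.

The set $\Omega=\{t:|t-\bar S^T\mu_\beta|\le n^{1/2}\log n\}$ has measure at most $\omega n^{(m+1)/2}$. For regular $S$, Hoeffding's inequality gives $Q_\beta(U\notin\Omega)\le n^{-10}$.

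*High frequencies.* Write $S=S^\circ+n^{-4}Z$, where $Z$ is a standard normal matrix and $S^\circ$ is an independent normal matrix. Let $Q^\circ$ be $Q_\beta$ computed from $S^\circ$. The expected total variation distance between these laws is at most $Cn^{-3}$. Put

$$
\mathcal T=\{x:Q^\circ(x)\le e^{-n(h+\delta/2)}\}.
$$

Under the joint law of $S^\circ$ and $x\sim Q^\circ$, the variable $-\log Q^\circ(x)$ is a sum of $n$ independent terms with mean $H(\beta)+o(1)$ and bounded sixth moments. Hence $E\,Q^\circ(\mathcal T^c)\le Cn^{-3}$.

For $f\in\{1,x_1,\dots,x_n\}$, let $\lambda_f^\circ$ put mass $f(x)Q^\circ(x)$ at $T(x)$ for each $x\in\mathcal T$. The expected total variation of $\lambda_f-\lambda_f^\circ$ is at most $Cn^{-3}$. For $|\xi_1|\ge n^5$, averaging over $Z$ gives

$$
\begin{aligned}
E\{|\hat\lambda_f^\circ(\xi)|^2\mid S^\circ\}&\le K^2\sum_{x,x'\in\mathcal T}Q^\circ(x)Q^\circ(x')e^{-n^2|x-x'|^2/2}\\
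&\le K^2\{e^{-n(h+\delta/2)}+e^{-n^2/2}\}.
\end{aligned}
$$

Since $\|k_\sigma\|_2^2=Ce^{nh}$, Plancherel's theorem bounds the expected squared $L^2$ norm of the high part of $\lambda^\circ_f*k_\sigma$ by $Ce^{-n\delta/2}$. The high part of $\lambda_f*k_\sigma$ therefore has expected $L^1(\Omega)$ norm at most $Cn^{-3}$. By linearity and Markov's inequality, with probability at least $1-C/n$ this norm is at most $1/n$ simultaneously for $f=1$ and all $f=\nu^T(x-\mu_\beta)$ with $|\nu|\le1$.

*Low frequencies.* Let $\phi_i$ be the characteristic function of $x_i$, and put $t_i=\bar S_i^T\xi$. When $|S_i|\le1$, the values 0 and 1 both have probability at least $c$, so $1-|\phi_i(t_i)|^2\ge c(1-\cos t_i)$. It follows that

$$
E|\phi_i(t_i)|^2\le1-c\min(1,|\xi|^2).
$$

By independence, $E\{|\hat\lambda_1|^2+\sum_i|\hat\lambda_{x_i-\mu_{\beta,i}}|^2\}\le Cne^{-c\log^2n}$ for $|\xi|\ge n^{-1/2}\log n$. The contribution of these frequencies to the low parts is thus smaller than every power of $n$, uniformly in $|\nu|\le 1$, with probability at least $1-C/n$.

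For $|\xi|<n^{-1/2}\log n$ and regular $S$, we have $|t_i|\le\omega n^{-1/2}$ and

$$
E_{Q_\beta}\{(x_i-\mu_{\beta,i})e^{\mathrm it_ix_i}\}=\phi_i(t_i)\{\mathrm i\,\Sigma_{\beta,ii}t_i+O(t_i^2)\}.
$$

Let $f=\nu^T(x-\mu_\beta)$ with $|\nu|\le1$ and $\bar S^T\Sigma_\beta\nu=0$. The linear terms cancel, so $|\hat\lambda_f(\xi)|\le C\sum_i|\nu_i|t_i^2\le\omega n^{-1/2}$. The low part has $L^2$ norm at most $\omega n^{-1/2-(m+1)/4}$, and hence $L^1(\Omega)$ norm at most $\omega n^{-1/2}$. Combining the two parts and interpolating between $L^1$ and $L^4$ gives

$$
\|E(f\mid U)\|_{L^2}\le\omega n^{-1/6}. \tag{A5}
$$

For $f=1$, the low part has $L^2$ norm at most 1. Every set $\mathcal N$, of measure $|\mathcal N|$, therefore satisfies

$$
Q_\beta(U\in\mathcal N)\le|\mathcal N|^{1/2}+2/n. \tag{A6}
$$

*Functions of $U$.* Let $|\nu|=1$, let $z$ attain the minimum defining $|\nu|_\beta$, and put $f=(\nu-z)^T(x-\mu_\beta)$. Then $\|f\|_{L^2}=|\nu|_\beta\le C$, $|\nu-z|\le\omega$, and (A5) applies to $f$. The difference $\nu^Tx-f$ is an affine function of $T$. It changes by at most $\omega\sigma$ when $T$ is replaced by $U$, and by at most $\omega\|S'-S\|$ when $T$ is replaced by $T'$. It therefore suffices to prove (A3) with $f$ in place of $\nu^Tx$. For functions of $U$, this follows from (A5).

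*Polynomials.* Let $g=q(T')$. We may assume $\|g\|_{L^2}\le C$, since otherwise the claim is immediate. Consider the integers $N\in[0,Kn]$ for which $q(N,\cdot)$ is nonconstant. Let $\mathcal N$ consist of the points $(N,y)$ with $|y|\le Cn$ such that $y$ is within $\sigma+Kn^{1/2}\|S'-S\|$ of a level set $\{q(N,\cdot)=j/n\}$, for an integer $j$ with $|j|\le n^2$. Wongkew's bound and (A4) give $|\mathcal N|\le Cn^{-3/2}$.

If $U\notin\mathcal N$, then $q$ crosses none of these levels on the segment from $U$ to $T'$. Thus $|q(U)-g|\le1/n$ on the event $\mathcal E=\{U\notin\mathcal N,\ |q(U)|\le n\}$. By (A6) and Chebyshev's inequality for $g$, $Q_\beta(\mathcal E^c)\le n^{-1/2}$. Since $\mathcal E$ is determined by $U$,

$$
\begin{aligned}
\|f-g\|_{L^2}&\ge\|\{f-E(f\mid U)\}1_{\mathcal E}\|_{L^2}-n^{-1}\\
&\ge\|f\|_{L^2}-\|f\|_{L^4}n^{-1/8}-\omega n^{-1/6}-n^{-1}.
\end{aligned}
$$

This proves (A3). ∎

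**Lemma 3.** *On the event of Lemma 2, let $D\ge n^3$ and $S'$ satisfy (A4). Let $\mathcal B_0\subset\{\beta\in\mathcal B:H(\beta)\ge h+\delta\}$, and let $\gamma:\mathcal B_0\to\mathbb R^m$ satisfy $|\gamma|\le C$ and $\int_{\mathcal B_0}E_{Q_\beta}|\bar a-\gamma(\beta)|^4dG\le\omega n^{-2}$. Then, for every $n\times m$ matrix $\Delta$ and every $g\in\mathcal P_D(S')$,*

$$
\Big\{\int_{\mathcal B_0}\|x^T\Delta\bar a-g\|^2_{L^2(Q_\beta)}dG\Big\}^{1/2}\ge\Big\{\int_{\mathcal B_0}|\Delta\gamma|_\beta^2\,dG\Big\}^{1/2}-n^{-c}\|\Delta\|.
$$

*Proof.* For each $\beta$, write

$$
x^T\Delta\bar a=x^T\Delta\gamma+(x-\mu_\beta)^T\Delta(\bar a-\gamma)+\mu_\beta^T\Delta(\bar a-\gamma).
$$

The second term has integrated $L^2$ norm at most $\omega n^{-1/2}\|\Delta\|$. The third is a $Cn^{1/2}\|\Delta\|$-Lipschitz function of $T$, so (A2) absorbs it into $g$. Apply (A3) to the first term and use Minkowski's inequality. The exceptional values of $\beta$ cost at most $Cn^{-1/4}\|\Delta\|$. ∎

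**Lemma 4.** *Let $S$ be regular and $D\ge n^2$. Let $q$ be a polynomial of degree at most $D$ with $|q|\le e^D$ on $\mathcal Q$. There is a polynomial $w$ of degree at most $D^3$, with $\sup_{\mathcal B}|w|\le e^{CD\log D}$, such that uniformly in $x$,*

$$
\frac1{p(x)}\int_{\mathcal B}P_\beta(x)w(\beta)\,d\beta=q\{T(x)\}\{1+O(n^{-1})\}+O(e^{-D}).
$$

*Proof.* The Taylor polynomial $F_1$ of $F$ of degree $D$ satisfies $F_1/F=1+O(n^{-1})$ on $\mathcal Q$, because $F\ge e^{-Cn}$ there. Let $\psi$ be the density of a sum of $2D+1$ independent vectors, each uniform on $[-1/(n^2D),1/(n^2D)]^{m+1}$. Its support lies in $\mathcal B$, and its Laplace transform is $1+O(n^{-1})$ on $\mathcal Q$. Its weak derivatives of order at most $2D$ are bounded by $e^{CD\log D}$.

Put $w_0=e^{\Lambda}\,(qF_1)(-\nabla)\psi$. Then $|w_0|\le e^{CD\log D}$, and integration by parts gives

$$
\int P_\beta(x)w_0(\beta)\,d\beta=p(x)q\{T(x)\}\{1+O(n^{-1})\}.
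$$

Let $w$ be the $L^2(\mathcal B)$ projection of $w_0$ onto polynomials of degree at most $D^3$. It satisfies the stated supremum bound. The function $\beta\mapsto P_\beta(x)$ is analytic and bounded by $e^{Cn}$ within complex distance $1/n$ of a cube containing $\mathcal B$. By Bernstein's theorem, it is within $e^{-D^2}$ of a polynomial of degree $D^3$. The projection therefore changes the integral by at most $e^{-D^2+CD\log D}\le p(x)e^{-D}$. ∎

### Proof of Theorem 1(a) and (b)

It suffices to find a uniformly small function $w$ such that

$$
\int_{\mathcal B}P'_\beta(x)w(\beta)\,d\beta=p_{S,G}(x)-p_{S',G}(x)\qquad(x\in\mathcal X). \tag{A7}
$$

Summing over $x$ gives $\int w=0$, so $G'=G+w\,d\beta$ is then the required law.

For almost every $S$, the points $T(x)$ are distinct. The functions $\beta\mapsto P_\beta(x)$ are then linearly independent in $L^2(\mathcal B)$, and their Gram matrix stays uniformly invertible for $S'$ near $S$. Solving (A7) in the span of the $P'_\beta(x)$ proves (a).

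For (b), put $\rho=(K+1)^{-(1+\delta/2)n/m}$. If $z_1,\dots,z_r$ are linearly independent integer vectors, their Gram determinant is at least 1. The joint density of $S^Tz_1,\dots,S^Tz_r$ is then at most 1. Taking $r=1$, a union bound shows that the $T(x)$ are $e^{-Cn}$-separated with probability tending to one.

For a fixed $r>2/\delta$, the probability that some $r+1$ affinely independent patterns have their $T(x)$ in a ball of radius $2\rho$ is at most $(K+1)^{n(r+1)}(C\rho)^{mr}$, which tends to zero. An affine space of dimension $r-1$ contains at most $(K+1)^{r-1}$ patterns. Consequently, for every $S'$ in (b), the points $T'(x)$ are $e^{-Cn}$-separated, and each ball of radius $\rho$ contains at most $C$ of them.

Fix $x$. Jackson's theorem, applied to $\{1-|t-T'(x)|/\rho\}_+$, yields after normalization a polynomial $q_0$ of degree at most $Cn/\rho$ that equals 1 at $T'(x)$. On $\mathcal Q$ it is bounded by 2, and by $1/3$ outside the $\rho$-ball around $T'(x)$. For each other point $T'(x')$ in this ball, take an affine function that vanishes there, equals 1 at $T'(x)$, and is bounded by $e^{Cn}$ on $\mathcal Q$.

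Let $q_x$ be the product of $q_0^{n^2}$ and these affine functions. It has degree at most $D=\lceil Cn^3/\rho\rceil$, equals 1 at $T'(x)$, and is bounded by $e^{Cn}3^{-n^2}$ at every other $T'(x')$. Lemma 4, applied at $S'$, gives functions $w_x$ for which the matrix

$$
\Big\{p_{S',G}(x')^{-1}\int_{\mathcal B} P'_\beta(x')w_x(\beta)\,d\beta\Big\}_{x',x}
$$

is $I+o(1)$ in the $\ell^\infty$ operator norm. Hence (A7) has a solution with $\sup|w|\le e^{CD\log D}\|S'-S\|$. This tends to zero because $D\log D=o\{(K+1)^{(1+\delta)n/m}\}$. ∎

### Proof of Theorem 1(c)

Put $p'=p_{S',G'}$ and $\tau=\max_x|\log\{p'(x)/p(x)\}|$. Then $\tau\le e^{Cn}\max|p'-p|$. Since $L\le m$, we may assume $\tau\le e^{-n}$. By (2),

$$
\log F'\{T'(x)\}=\log F\{T(x)\}+O(\tau). \tag{A8}
$$

*A preliminary bound.* Apply Lemma 2 to $P_\beta$, with $h=\delta=\frac12\min_{\mathcal B}H>0$. Draw $\beta\sim G$, then $x$ and $U$, and then a conditionally independent copy $\tilde x$ of $x$ given $(\beta,U)$. Thus $|T(\tilde x)-T(x)|\le2\sigma$. With $\Delta=(I-\Pi)S'$,

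$$
T'(\tilde x)-T'(x)=\big(0,\Delta^T(\tilde x-x)\big)+O(\sigma).
$$

By (A8), $\log F'$ changes by $O(\sigma+\tau)$ between these two points. Its convexity gives

$$
(\tilde x-x)^T\Delta\bar a'(x)\le C(\sigma+\tau),\qquad(\tilde x-x)^T\Delta\bar a'(\tilde x)\ge-C(\sigma+\tau).
$$

Let $\gamma(\beta)$ be the last $m$ coordinates of $\hat\beta'(\bar S'^T\mu_\beta)$. Lemma 1(i) and (ii), with $p/p'=1+O(\tau)$, show that $\bar a'(x)$ and $\bar a'(\tilde x)$ are within $\omega n^{-1/2}$ of $\gamma$ in $L^4$. They also show that $\int\gamma\gamma^TdG$ is within $\omega n^{-1/2}$ of $\int aa^TdG'$, and so is at least $I/\omega$. The preceding inequalities now give

$$
\|(\tilde x-x)^T\Delta\gamma\|_{L^2}\le C(\sigma+\tau)+\omega n^{-1/2}\|\Delta\|.
$$

The square of the left side is $2E\,\mathrm{var}(x^T\Delta\gamma\mid\beta,U)$. Since $\Delta\gamma\perp V$, (A3) bounds it below by $\|\Delta\|^2/\omega$. Hence $\|\Delta\|\le\omega(\sigma+\tau)$, and $L(S',S)\le e^{-cn}$.

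*Alignment.* Replace $S'$ by its affine image $\Pi'S$, and transform $G'$ so that $p'$ is unchanged. Both versions of $S'$ are regular, so the new $G'$ is supported on $2\mathcal B$. Now put $\Delta=S-S'$, whose columns are orthogonal to $V'$. Then $\varepsilon=\|\Delta\|$ is comparable to $(nL)^{1/2}$, and $\varepsilon\le e^{-cn}$. Taylor expansion gives

$$
\log F(T)=\log F(T')+x^T\Delta\bar a(x)+O(n\varepsilon^2). \tag{A9}
$$

By (A1), (A8) and (A9), the uniform distance from $x^T\Delta\bar a$ to $\mathcal P_D(S')$ is at most

$$
C\tau+Cn\varepsilon^2+n^Ce^{-cD/n}. \tag{A10}
$$

*The sharp bound.* Use the flat family, with $h=(1-\delta/2)\log(K+1)$, $\sigma=e^{-nh/m}$ and $\mathcal B_0=\{|\beta|\le1/\log n\}$. Its entropy tends to $\log(K+1)$ uniformly on $\mathcal B_0$.

On balls of radius $C/\log n$, all natural parameters $\bar S_i^T\beta$ are $o(1)$. At zero, the flat and binomial laws have the same mean, and their variances have ratio $(K+2)/3$. Thus, for the flat mean $\mu_\beta$,

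$$
\hat\beta(\bar S^T\mu_\beta)=\tfrac13(K+2)\beta+o(1/\log n)\qquad(\beta\in\mathcal B_0).
$$

Let $\gamma(\beta)$ be the last $m$ coordinates of this vector. Then $\int_{\mathcal B_0}\gamma\gamma^TdG\ge I/\omega$. Lemma 1(i) gives $P^\flat_\beta\{\hat\beta(T)\notin\mathcal B\}\le\omega n^{-2}$, so Lemma 1(iii) verifies the hypothesis of Lemma 3.

Take $D=\lfloor n^{-m-4}/(\sigma+\varepsilon)\rfloor$, which exceeds $n^3$. Lemma 3 shows that (A10) is at least $\varepsilon/\omega$. Absorbing the term $n\varepsilon^2$ gives

$$
\varepsilon\le\omega\tau+\exp\{-n^{-C}/(\sigma+\varepsilon)\}.
$$

If $\varepsilon\ge\sigma$, the last term is at most $\varepsilon/2$, because $\varepsilon\le e^{-cn}$. Otherwise it is at most $\exp\{-(K+1)^{(1-\delta)n/m}\}$. Both cases give (c). ∎

### Proof of Theorem 2(a)

Write $G$ for $G_d$. This changes the integrals in (3) by a factor $1+o(1)$.

Under (4), $e^{Cn}=d^{o(1)}$ and $d_0=d^{1-o(1)}$. Put $e_j=\hat p_j/p-1$. By Chebyshev's inequality, with probability tending to one,

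$$
\max_{j,x}|e_j(x)|\le e^{Cn}d_0^{-1/2}=d^{-1/2+o(1)} .
$$

A bound of the same form then holds for $\tilde p/p-1$. Since $h<H^*\le\log(K+1)$, the last term in Theorem 1(c) is $o(1/d)$ for small $\delta$. The recursion (5) is affine equivariant, so we may align $S^{(0)}$ as in the preceding proof. Then

$$
\|S^{(0)}-S\|\le e^{Cn}d_0^{-1/2},
$$

and every $S-S^{(j)}$ lies in the space $\mathcal W$ of matrices with columns orthogonal to $V^{(0)}$.

Consider a step for which $\|S^{(j-1)}-S\|\le d^{-1/3}$, and write $\mathcal P=\mathcal P_D(S^{(j-1)})$.

*The fitted loadings.* By strong convexity, the estimates $\hat\beta$ computed from $S$ and from $S^{(0)}$ differ by at most $d^{-1/2+o(1)}$ at each $x$. Lemma 1(ii) then gives $\|\tilde a-\bar a\|_{L^4(p)}\le\omega n^{-1/2}$. Put $\hat\mu=\mu_{\hat\beta(T)}$. The same lemma gives $\|\Delta^T(x-\hat\mu)\|_{L^4(p)}\le\omega\|\Delta\|$.

Up to an error of $d^{-1/2+o(1)}\|\Delta\|$, the function $\hat\mu^T\Delta(\tilde a-\bar a)$ is an $\omega n^{1/2}\|\Delta\|$-Lipschitz function of $T$. By (A2) and Hölder's inequality,

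$$
\mathrm{dist}_{L^2(\tilde p)}\{x^T\Delta(\tilde a-\bar a),\mathcal P\}\le\omega n^{-1/2}\|\Delta\|. \tag{A11}
$$

*The information.* Fix $\delta>0$ with $h+2\delta<H^*$, and put $\mathcal B_0=\{H>h+2\delta\}$. Define the quadratic forms

$$
J(\Delta)=\mathrm{dist}^2_{L^2(\tilde p)}(x^T\Delta\tilde a,\mathcal P),\qquad J_1(\Delta)=\int_{\mathcal B_0}|\Delta a|_\beta^2\,dG,\qquad J_0(\Delta)=\sum_i\Delta_i^T\mathcal I_{h+2\delta}(S_i)\Delta_i .
$$

Apply Lemma 3 to $P_\beta$, with $\gamma(\beta)=a$ and with $h+\delta$ in place of $h$. Condition (A4) holds because $\log D=nh/m+o(n)$. Together with (A11), this gives $J\ge J_1-n^{-c}I$. On $\mathcal W$ we have $J_1\ge I/\omega$, and therefore $J\ge\{1-o(1)\}J_1$.

The form $J_0-J_1$ is an integral of nonnegative forms of bounded norm and rank at most $m+1$. Its trace is thus at most $C$. The identity $J_1^{-1}-J_0^{-1}=J_1^{-1}(J_0-J_1)J_0^{-1}$ on $\mathcal W$, followed by eigenvalue interlacing, gives

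$$
\mathrm{tr}\,(J|_{\mathcal W})^{-1}\le\{1+o(1)\}\sum_i\mathrm{tr}\,\mathcal I_{h+2\delta}(S_i)^{-1}+\omega=n\{R(h+2\delta)+o_p(1)\}. \tag{A12}
$$

These bounds hold on a single event determined by $S$ and batch 0, for all admissible values of $S^{(j-1)}$.

*The recursion.* Let $\Delta^*=S-S^{(j-1)}$. By (A1), (A9) and (A11), the response in (5) equals $x^T\Delta^*\tilde a+e_j$, plus an element of $\mathcal P$, plus a remainder of $L^2(\tilde p)$ norm at most $\omega n^{-1/2}\|\Delta^*\|+d^{-1+o(1)}$. The linear map from the response to the fitted $\Delta$ has norm at most $\omega$. Let $\Xi_j$ be the image of $e_j$ under this map. Then

$$
\|S^{(j)}-S-\Xi_j\|\le n^{-1/3}\|S^{(j-1)}-S\|+d^{-1+o(1)}. \tag{A13}
$$

Since $\|\Xi_j\|\le d^{-1/2+o(1)}$, induction shows that every step starts within $d^{-1/3}$ of $S$.

Given $S$ and the earlier batches, $\Xi_j$ is an average of $d_j$ independent centred vectors. They are bounded by $e^{Cn}$ and have covariance at most $\{1+o(1)\}(J|_{\mathcal W})^{-1}$. Its conditional second moment is thus at most $\omega n/d_j$. Iterating (A13) gives

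$$
\|\hat S-S-\Xi_n\|\le\sum_{j=1}^{n-1}n^{-(n-j)/3}\|\Xi_j\|+n^{-n/3}e^{Cn}d_0^{-1/2}+d^{-1+o(1)}=o_p\{(n/d)^{1/2}\},
$$

because $d/d_j\le2(\log n)^{n-j}$.

By (A12), the conditional mean of $d\|\Xi_n\|^2/n$ is at most $R(h+2\delta)+o_p(1)$. Its conditional variance is at most $\omega/n+e^{Cn}/d$. Finally, $L(\hat S,S)\le\{1+o_p(1)\}\|\hat S-S\|^2/n$, and $R(h+2\delta)\downarrow R(h)$ as $\delta\downarrow0$. ∎

### Proof of Theorem 2(b)

Fix $A>0$ and, if $h>0$, fix $\delta\in(0,h/2)$. Write

$$
S=S^\circ+\Delta,\qquad S^\circ=S^\dagger+n^{-3}Z,
$$

where $S^\dagger$, $Z$ and $\Delta$ are independent normal matrices. The entries of $Z$ have variance 1 and those of $\Delta$ have variance $A^2/d$. In this proof, $T$, $P_\beta$ and $p$ refer to $S^\circ$.

The score for $S$ at $S^\circ$, with $G$ held fixed, is the matrix $s(x)$ with rows $s_i(x)=E\{(x_i-\mu_{\beta,i})a\mid x\}$. Its entries are bounded by $KB$.

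*Cancelling the score on likely patterns.* Suppose $h>0$, and put

$$
\mathcal A=\{x:p_{S^\dagger,G}(x)\ge e^{-n(h-\delta)}\},\qquad \rho=e^{-n(h-\delta/2)/m}.
$$

Call $x$ *crowded* if $|T(x)-T(x')|\le2\rho$ for some $x'\in\mathcal A\setminus\{x\}$. Given $S^\dagger$, each $x$ is crowded with probability at most $|\mathcal A|(C\rho n^3)^m\le n^Ce^{-n\delta/2}$. Since $p/p_{S^\dagger,G}\to1$ uniformly in probability, the crowded patterns have $p$-mass $o_p(1)$. Define

$$
g(t)=-\sum_{x\in\mathcal A,\ x\text{ not crowded}}s(x)\{1-|t-T(x)|/\rho\}_+ .
$$

The summands have disjoint supports, so each entry of $g$ is bounded by $C$ and is $(C/\rho)$-Lipschitz. For every uncrowded $x$, we have $g\{T(x)\}=-s(x)1_{\mathcal A}(x)$.

Take $D=\lceil n^2/\rho\rceil=(\log d)^{1-\delta/(2h)+o(1)}$. Jackson's theorem and Lemma 4 give polynomials $w_{il}$ of degree at most $D^3$ such that

$$
\sup_{\mathcal B}|w_{il}|\le d^{o(1)},\qquad \frac1{p(x)}\int_{\mathcal B} P_\beta(x)w_{il}(\beta)\,d\beta=g_{il}\{T(x)\}+O(n^{-1}). \tag{A14}
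$$

*A prior on local sequences.* Put $G_w=(G+w\,d\beta)/(1+\int_{\mathcal B}w)$ on $\mathcal B$. Let $w^\circ$ be independent of the scores and uniform on the convex set of polynomials of degree at most $D^3$ with $\sup_{\mathcal B}|w|\le d^{-1/4}$. It suffices to prove the claim when the loading law is $G_{w^\circ}$, because averaging then supplies a nonrandom local sequence.

Replace $w^\circ$ by $w^\circ+\sum_{i,l}\Delta_{il}w_{il}$. Omit this shift on the event, of vanishing probability, that $S^\circ$ is irregular or $\|\Delta\|>nd^{-1/2}$. The shift has norm at most $d^{-1/2+o(1)}$, in a space of dimension at most $(\log d)^C$. It therefore changes the joint law of the scores and the data by at most $d^{-1/4+o(1)}$ in total variation. We may thus work in the shifted experiment, and reveal $S^\dagger$, $Z$ and $w^\circ$ to the statistician.

When $h=0$, take $\delta=0$ and $\mathcal A=\emptyset$, and let all perturbations of $G$ be zero.

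*The remaining information.* The only unknown is now $\Delta$. Let $J$ be the Fisher information of one pattern at $\Delta=0$, with $m\times m$ diagonal blocks $J_{ii}$. By (A14), the score is entrywise $s+g(T)+o(1)$, minus a constant. Thus, uniformly in $i$,

$$
J_{ii}\le E(s_is_i^T1_{\mathcal A^c})+o_p(1)I\le E\{(x_i-\mu_{\beta,i})^2aa^T1_{\mathcal A^c}\}+o_p(1)I,
$$

where the second step is Jensen's inequality.

Integrating over a ball of radius $1/n$ shows that $p(x)\ge n^{-C}P_\beta(x)$ for all $\beta\in\mathcal B$. Also $-n^{-1}\log P_\beta(x)\to H(\beta)$ in probability. Hence the event $\{H(\beta)\le h-2\delta,\ x\notin\mathcal A\}$ has vanishing probability, and

$$
J_{ii}\le\mathcal I_{h-2\delta}(S_i^\circ)+o_p(1)I .
$$

A diagonal block of the inverse of a positive definite matrix dominates the inverse of that block. The law of large numbers therefore gives

$$
n^{-1}\mathrm{tr}(J+A^{-2}I)^{-1}\ge R_{A,\delta}-o_p(1),\qquad R_{A,\delta}=E\,\mathrm{tr}\{\mathcal I_{h-2\delta}(S_1)+A^{-2}I\}^{-1}. \tag{A15}
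$$

*The posterior.* On the ball $\|\Delta\|\le nd^{-1/2}$, the first three derivatives of the log-probability of any pattern are at most $d^{o(1)}$. The log-likelihood of the $d$ patterns is therefore an affine function of $\Delta$, minus $dJ(\Delta)/2$, with uniform remainder $O_p(d^{-1/2+o(1)})$.

This ball has prior probability tending to one, and hence posterior probability $1-o_p(1)$. The normal law obtained by combining the quadratic expansion with the prior has covariance $d^{-1}(J+A^{-2}I)^{-1}$ and mean of norm $O_p\{(n/d)^{1/2}\}$, so it also concentrates on the ball. The posterior is thus within $o_p(1)$ of this normal law in total variation.

By Anderson's inequality, a normal law gives the most mass to a ball of given radius when the ball is centred at its mean. For the centred law, $d\|\Delta\|^2/n$ has the mean in (A15) and variance at most $2mA^4/n$. Consequently, every estimator $\check\Delta$ satisfies

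$$
d\|\check\Delta-\Delta\|^2/n\ge R_{A,\delta}-o_p(1). \tag{A16}
$$

*Return to the plot.* Let $\check\Pi$ and $\Pi^\circ$ be the projections associated with $\check S$ and $S^\circ$. Take $\check\Delta=\check\Pi S^\circ-S^\circ$. Then

$$
\|\check\Delta-\Delta\|^2=\|(I-\check\Pi)S\|^2+\|\check\Pi\Delta\|^2 .
$$

The first term is $\{1+o_p(1)\}nL(\check S,S)$. On the event $dL(\check S,S)\le r$,

$$
\|\check\Pi\Delta\|\le\|\Pi^\circ\Delta\|+\|\check\Pi-\Pi^\circ\|\,\|\Delta\|=O_p(d^{-1/2}).
$$

By (A16), this event has vanishing probability whenever $r<R_{A,\delta}$.

It remains to choose $A$ and $\delta$. For $a\ne0$, the function $\alpha\mapsto H(\alpha,a)$ is a Gaussian convolution of a positive integrable function, so it is analytic and nonconstant. Thus $G(H=h)=0$. Monotone convergence gives $R_{A,\delta}\uparrow R(h)$ as $A\uparrow\infty$ and $\delta\downarrow0$, including when $R(h)=\infty$. We can therefore arrange that $R_{A,\delta}>r$. ∎

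## References

Bonhomme, S. (2012). Functional differencing. *Econometrica* **80**, 1337–85.

Borgs, C., Chayes, J. & Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Struct. Algor.* **19**, 247–88.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* **78**, 159–68.

Chen, M., Fernández-Val, I. & Weidner, M. (2021). Nonlinear factor models for network and panel data. *J. Economet.* **220**, 296–324.

Chernozhukov, V., Fernández-Val, I., Hahn, J. & Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* **81**, 535–80.

Collins, M., Dasgupta, S. & Schapire, R. E. (2001). A generalization of principal component analysis to the exponential family. *Adv. Neural Inf. Process. Syst.* **14**.

Dhaene, G. & Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

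Hao, W., Song, M. & Storey, J. D. (2016). Probabilistic models of genetic variation in structured populations applied to global human studies. *Bioinformatics* **32**, 713–21.

Hellton, K. H. & Thoresen, M. (2017). When and why are principal component scores a good tool for visualizing high-dimensional data? *Scand. J. Statist.* **44**, 581–97.

Impagliazzo, R. & Naor, M. (1996). Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptol.* **9**, 199–216.

Jung, S. (2022). Adjusting systematic bias in high dimensional principal component scores. *Statist. Sinica* **32**, 939–59.

Lee, S., Zou, F. & Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.* **38**, 3605–29.

Neyman, J. & Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

Novembre, J. et al. (2008). Genes mirror geography within Europe. *Nature* **456**, 98–101.

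Shen, D., Shen, H., Zhu, H. & Marron, J. S. (2012). High dimensional principal component scores and data visualization. arXiv:1211.2679.

Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Oxford: Pergamon.

Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. *J. Economet.* **229**, 180–200.

Waterman, R. P. & Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* **83**, 1–13.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* **159**, 177–84.
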